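# On optimal confidence limits for all the eigenvalues of Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** A sample of about $n$ curves has at most $n$ non-zero empirical eigenvalues, whereas the population usually has infinitely many. We determine how accurately each population eigenvalue can be learned from fully observed Gaussian curves with unknown eigenfunctions. We construct confidence limits that hold simultaneously for all eigenvalues, in finite samples and for every covariance. If the eigenvalues decay polynomially and are regularly spaced, the individual intervals have the smallest possible order of length at every index $j$. Simultaneous coverage costs at most a factor $\{\log(j+1)\}^{1/2}$, and only a constant factor once $j\ge n^{1/2}\log n$. For $\theta_j=j^{-a}$ with $a>1$, the best relative accuracy is of order $n^{-1/2}+j/\{n\log(2+j^2/n)\}$ when $j\le n$, and $(j/n)^{a/2}/\log n$ when $n<j\le n(\log n)^{2/a}$. Ratio-consistent estimation is possible if and only if $j=o\{n(\log n)^{2/a}\}$, a range that extends beyond the rank of the empirical covariance by an unbounded factor. The lower bounds rest on a finite sample information inequality involving divided differences of all orders.

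*Keywords*: Eigenvalue; Functional principal component analysis; Information inequality; Minimax rate; Simultaneous confidence region; Spacings

## 1. Introduction

The eigenvalues $\theta_1\ge\theta_2\ge\dots$ of a covariance operator determine how much of a random function is lost by truncating its principal component expansion. Hall and Hosseini-Nasab (2006) proposed a bootstrap confidence band for this entire infinite sequence. Their band needs no assumptions on spacings, but it has the same width, of order $n^{-1/2}$, at every index. For the eigenvalues of Brownian motion it therefore separates only about $n^{1/4}$ of them from zero. Their stochastic expansions are more precise, but apply only while the spacings are large compared with the sampling error.

These results leave two questions. How narrow can a band for all the eigenvalues be? How far along the sequence do the data carry information? We answer both for fully observed Gaussian curves whose eigenvalues decay polynomially with regular spacings. For the eigenvalues of Brownian motion, the answer to the second question is $n\log n$.

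In Section 2 we define confidence limits that are valid for every Gaussian process, and we bound their width under the spacing condition. The bound takes four forms as the index increases. In Section 3 we show that no confidence interval can improve on any of the four. Throughout the range in which consistent estimation is possible, it does not help to be told every spacing in advance to within one per cent. Section 4 draws consequences for estimation and for tests of dimension. Proofs are in Appendix A.

Limit theory for a fixed eigenvalue goes back to Dauxois *et al.* (1982). Hall *et al.* (2009) and Yao and Lopes (2021) studied the bootstrap, and Jirak (2016) obtained simultaneous limits for a growing number of separated eigenvalues. Under polynomial decay, the relative perturbation theory of Jirak and Wahl (2023) reaches indices of order $n^{1/2}$, apart from logarithms. Bounds that avoid spacings, such as those of Barzilai and Shamir (2024), give relative errors of about $(j/n)^{1/2}$ for empirical eigenvalues. Wahl (2022) and Yan and Yao (2026) developed minimax theory for eigenfunctions of growing index. We know of no earlier optimal rate for an individual eigenvalue beyond the perturbative range.

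Our construction draws on high dimensional spectrum estimation. El Karoui (2008) inverted the equation of Marchenko and Pastur (1967) by convex programming, Mestre (2008) used contour integrals and Kong and Valiant (2017) used moments. Deitmar (2025) obtained rates for analytic spectral functionals, and gave a quadrature example that suggests a logarithmic barrier to further inversion. That work concerns spectral distributions, averages and separated clusters in finite dimensions. Here we must locate one eigenvalue, with its correct index, in a sequence that accumulates at zero.

Three other ideas have precedents. Gaining a logarithm through polynomial approximation, and proving optimality by matching moments, is familiar from the unseen species problem (Valiant and Valiant, 2011; Orlitsky *et al.*, 2016); for related results on quantum spectra see Bakshi *et al.* (2026) and Fanizza *et al.* (2026). Polyanskiy *et al.* (2017) analysed a statistical linear program by complex interpolation. Recursive moment bounds for resolvents appear in Lee and Schnelli (2018) and Bourgade *et al.* (2022).

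## 2. Definition and properties of confidence limits

### 2.1. Definition of limits

We observe $n+1$ independent copies of a Gaussian random element of $L_2[0,1]$, where $n\ge2$. Its mean, eigenvalues and eigenfunctions are unknown. Let $\hat\theta_1\ge\dots\ge\hat\theta_n$ be the leading eigenvalues of the empirical covariance with divisor $n$. The matrix of inner products of $n$ orthonormal contrasts of the curves is

$$G=\sum_{k\ge1}\theta_kz_kz_k^{\rm T},\tag{2.1}$$

where the $z_k$ are independent $N(0,I_n)$ vectors. The $\hat\theta_i$ are the eigenvalues of $G/n$.

Let $\mu$ be a positive measure on $(0,\infty)$ with $\int t\,{\rm d}\mu<\infty$. For $x>0$ and $0<\arg\zeta\le\pi$, put

$$N_\mu(x)=\mu(x,\infty),\qquad F_\mu(\zeta)=\int\frac{t\,{\rm d}\mu(t)}{t-\zeta},\qquad V_\mu(\zeta)=(\arg\zeta)^2\int\frac{t(t+|\zeta|)}{|t-\zeta|^2}\,{\rm d}\mu(t).$$

Roughly, $V_\mu(\zeta)$ is the mass within relative distance $\arg\zeta$ of $|\zeta|$. We write $N,F,V$ when $\mu$ is the counting measure $\mu_0$ of the non-zero $\theta_k$, and $\hat N,\hat F,\hat V$ when it is the counting measure $\hat\mu$ of the non-zero $\hat\theta_i$. The Marchenko–Pastur equation suggests that $\hat F(w)$ estimates $F$ at the observable point

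$$\zeta(w)=w/\{1-\hat F(w)/n\}.$$

Fix $\ell\le n/2$ and $u\ge1$. Put $w_\eta=\hat\theta_\ell e^{{\rm i}\eta}$ and $\delta_\eta=u/(n\eta^2)$. Define $\mathcal M_\ell(u)$ to be the convex set of measures $\mu$ such that

$$\eta\,\big|F_\mu\{\zeta(w_\eta)\}-\hat F(w_\eta)\big|\le C_0\big\{\delta_\eta^{1/3}\hat V(w_\eta)^{1/2}+\delta_\eta\hat V(w_\eta)\big\}\quad\text{for all }(u/n)^{1/2}\le\eta\le\pi.\tag{2.2}$$

Here $C_0$ is the absolute constant in theorem 1. Given any $j\ge1$, take $\ell=\min(j,\lfloor n/2\rfloor)$ and define

$$\begin{aligned}U_j&=\inf\{x>0:N_\mu(x)<j\text{ for all }\mu\in\mathcal M_\ell(u)\},\\ L_j&=\sup\{x>0:N_\mu(x)>j-1\text{ for all }\mu\in\mathcal M_\ell(u)\},\end{aligned}$$

with $\sup\emptyset=0$. If $\mu_0\in\mathcal M_\ell(u)$ then $L_j\le\theta_j\le U_j$. If $\hat\theta_\ell=0$ then, with probability 1, $\theta_\ell=0$, and we set $L_j=U_j=0$.

### 2.2. Properties of limits

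*Theorem 1.* There is an absolute constant $C_0$ such that, for every Gaussian process, every $\ell\le n/2$ with $\theta_\ell>0$ and every $u\ge1$,
$$P\{\mu_0\in\mathcal M_\ell(u)\}\ge1-e^{-u}.$$
Hence $[L_j,U_j]$ covers $\theta_j$ with probability at least $1-e^{-u}$. If $0<\alpha\le\frac12$ and we use $u=u_\ell=\log(2\ell^2/\alpha)$, then
$$P(L_j\le\theta_j\le U_j\text{ for all }j\ge1)\ge1-\alpha.$$

We have not evaluated $C_0$. In principle it can be avoided, by testing each candidate sequence with the smallest constant that gives (2.2) probability at least $1-e^{-u}$ under that sequence. By theorem 1, this can only shorten the intervals.

To describe their length we assume that, for some $A\ge1$ and some integer $r\ge1$,

$$A^{-1}\le j\log(\theta_j/\theta_{j+r})\le A\quad\text{and}\quad\sum_{k\ge j}\theta_k\le Aj\theta_j\qquad\text{for all }j\ge1.\tag{2.3}$$

This is a two-sided form of the usual spacing condition. It holds for $\theta_j=j^{-a}$ with $a>1$, and for Brownian motion. It permits ties of bounded multiplicity, as occur for periodic stationary processes. The limits do not use $A$ or $r$.

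Let $J=J_n$ be the least $j$ for which $\theta_j\le\theta_n/(\log n)^2$. Define

$$\rho_j(u)=\begin{cases}\theta_j\left[\left(\dfrac un\right)^{1/2}+\dfrac{j}{n\log\{2+j^2/(nu)\}}\right],&j\le n,\\[2ex] (\theta_j\theta_n)^{1/2}/\log n,&n<j\le J,\\[1ex] J\theta_J/j,&j>J,\end{cases}\tag{2.4}$$

and put $\rho_j=\rho_j(1)$.

*Theorem 2.* Assume that the process is Gaussian and satisfies (2.3). There are positive constants $c,C,n_0$, depending only on $A$ and $r$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$. For all $j\ge1$ and $1\le u\le n^{1/2}$,
$$\mu_0\in\mathcal M_\ell(u)\quad\text{implies}\quad U_j-L_j\le C\rho_j(u).$$

Thus an interval of fixed level has length $O(\rho_j)$. The simultaneous band has width $O[\rho_j\{\log(j+1)\}^{1/2}]$ for all $j$, and $O(\rho_j)$ for $j\ge n^{1/2}\log n$.

## 3. Quantifying the best possible accuracy

Write ${\rm TV}(\theta,\theta')$ for the total variation distance between the distributions of $G$ under two sequences of eigenvalues. For $0<\kappa<1$, let $\mathcal N_\kappa(\theta)$ be the set of summable sequences $\theta'$ such that
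$$(1-\kappa)(\theta_k-\theta_{k+1})\le\theta'_k-\theta'_{k+1}\le(1+\kappa)(\theta_k-\theta_{k+1})\quad\text{for all }k.$$

*Theorem 3.* Assume (2.3). There are positive constants $c,C,n_0$, depending only on $A$, $r$ and $\kappa$, such that for $n\ge n_0$ each of the following can be achieved with ${\rm TV}(\theta,\theta')\le\kappa$.

(a) Given $j\ge1$, there is $\theta'\in\mathcal N_\kappa(\theta)$ with $\theta'_j-\theta_j\ge c\min(\rho_j,\theta_j)$.

(b) Given $j>J$, there is $\theta'$ with $\theta_j'\ge c\rho_j$.

(c) There is $\theta'$ with at most $CJ$ non-zero terms.

Parts (a) and (b) constrain all procedures, including those that use more of the data than $G$.

*Corollary 1.* Let $\theta$ satisfy (2.3), let $n\ge n_0$ and let $j\ge1$. Suppose that an interval covers the $j$th eigenvalue with probability at least $1-\alpha$ for every Gaussian process. Then, for some Gaussian process with eigenvalues $\theta$, its length is at least $c\rho_j$ with probability at least $1-2\alpha-\kappa$. If $j\le J$, this remains true when coverage is required only for eigenvalues in $\mathcal N_\kappa(\theta)$. Here $c>0$ and $n_0$ depend only on $A$, $r$ and $\kappa$.

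If the eigenfunctions were known, every eigenvalue could be estimated with relative error $n^{-1/2}$. The next result explains the loss that comes from not knowing them. It needs no decay condition.

*Theorem 4.* Let the sum (2.1) have finitely many terms, with distinct positive $\theta_k$. For a bounded statistic $h(G)$, put $\phi_k=\partial E\{h(G)\}/\partial\theta_k$. For a non-empty set $S$ of indices, define the divided difference
$$\phi[S]=\sum_{k\in S}\phi_k\Big/\prod_{l\in S\setminus\{k\}}(\theta_k-\theta_l).$$
Then
$${\rm var}\{h(G)\}\ge2\sum_{p\ge1}\frac{(p-1)!}{n(n+2)\cdots(n+2p-2)}\sum_{|S|=p}\phi[S]^2\prod_{k\in S}\theta_k^2.\tag{3.1}$$

The term $p=1$ is the Cramér–Rao bound for known eigenfunctions. Where many eigenvalues are close together, the later terms force $\phi_k$ to be almost a polynomial in $\theta_k$ of logarithmic degree. A perturbation orthogonal to those polynomials then has almost no effect on any statistic.

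## 4. Consequences for estimation and dimension

Table 1 specializes (2.4) to $\theta_j=j^{-a}$, for which $J\asymp n(\log n)^{2/a}$. The symbol $\asymp$ means that the ratio is bounded away from zero and infinity.

**Table 1.** Optimal order of the length of a confidence interval, divided by $\theta_j=j^{-a}$

| Range of $j$ | $\rho_j/\theta_j$ |
|---|---|
| $j\le n^{1/2}$ | $n^{-1/2}$ |
| $n^{1/2}<j\le n$ | $j/\{n\log(2+j^2/n)\}$ |
| $n<j\le J$ | $(j/n)^{a/2}/\log n$ |
| $j>J$ | $(j/J)^{a-1}$ |

*Corollary 2.* Let $\theta$ satisfy (2.3), and consider Gaussian processes.

(a) For a sequence $j=j(n)$, an estimator of the $j$th eigenvalue whose relative error tends to zero in probability, uniformly over processes with eigenvalues in $\mathcal N_\kappa(\theta)$, exists if and only if $j/J\to0$.

(b) Fix $0<\alpha\le e^{-1}$. For some $c>0$, the hypothesis that the covariance has rank less than $\lfloor cJ\rfloor$ has a level $\alpha$ test, based on $G$, whose power at $\theta$ tends to 1. For some $C$ and all large $n$, every level $\alpha$ test based on $G$ of the hypothesis that the rank is at most $CJ$ has power at most $\alpha+\kappa$ at $\theta$.

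Hall and Hosseini-Nasab (2006) simulated from models with $a=2,4,6$. The corresponding orders of $J$ are $n\log n$, $n(\log n)^{1/2}$ and $n(\log n)^{1/3}$. A band of constant width $n^{-1/2}$ ceases to exclude zero at indices of order $n^{1/4}$, $n^{1/8}$ and $n^{1/12}$.

## 5. Conclusions

For Gaussian curves satisfying (2.3), formula (2.4) gives the optimal order of length of a confidence interval for every eigenvalue. One procedure attains it while remaining valid for all Gaussian covariances. Consistent estimation continues past the rank of the empirical covariance, and ends where the eigenvalues fall to order $\theta_n/(\log n)^2$.

We have not determined sharp constants, or the exact cost of simultaneous coverage for $j<n^{1/2}\log n$. The coverage proof uses normality, and we have not treated discretely observed curves.

## Appendix A: Mathematical properties

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Appendix A.1. Afterwards they may depend on $A$ and $r$, and in Appendices A.5 and A.6 also on $\kappa$. Whenever (2.3) is assumed, $n$ is taken to be sufficiently large.

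### A.1. Proof of theorem 1

Fix $\eta\le\pi$ with $\nu=n\eta^2\ge1$, and write $w=w_\eta$. In this subsection abbreviate
$$\hat V=\hat V(w),\qquad \hat F=\hat F(w),\qquad F=F\{\zeta(w)\},\qquad\Delta=\eta(\hat F-F).$$
The contribution of $\hat\theta_\ell$ shows that $\hat V\ge1$. We prove that, for integers $1\le p\le5\nu$,

$$E|\Delta/S|^{2p}\le C^{2p},\qquad\text{where }S=(p\hat V/\nu)^{1/2}+\hat V/\nu.\tag{A.1}$$

By truncation and Fatou's lemma, we may assume that only finitely many $\theta_k$ are non-zero.

*Step 1: elementary bounds.* Put
$$x_k=(\theta_k/n)^{1/2}z_k,\qquad R=(G/n-w)^{-1},\qquad m=n^{-1}{\rm tr}\,R,\qquad a_k=(1+\theta_km)^{-1}.$$
Then $\zeta(w)=-1/m$, $F=\sum\theta_kma_k$ and $\hat F=\sum x_k^{\rm T}Rx_k$. Since $0\le\arg m\le\pi-\eta$, we have $\arg\zeta(w)\ge\eta$.

When bounding quantities at a given sample point, we rescale the $\theta_k$ so that $\hat\theta_\ell=1$. Then
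$$d_i=|\hat\theta_i-w|\ge c\eta\max(\hat\theta_i,1),\qquad\gamma=n^{-1}\sum_id_i^{-2}\ge\tfrac18,$$
the second inequality because $\ell\le n/2$. Also ${\rm Im}\,m=\gamma\sin\eta$ and $|m|\le\gamma^{1/2}$. We claim that

$$|\theta_ka_k|\le\frac C{\eta\gamma},\qquad\gamma\sum_k\theta_k|a_k|^2\le\frac{C(\hat V+|\Delta|)}{\eta^2}.\tag{A.2}$$

For $\eta\le\pi/2$, use $|\theta_ka_k|\le1/{\rm Im}\,m$, together with ${\rm Im}\,F={\rm Im}\,m\sum\theta_k|a_k|^2$ and ${\rm Im}\,\hat F\le\hat V/\eta$. For $\eta>\pi/2$, use ${\rm Re}\,m\ge0$ and ${\rm Re}\,m+{\rm Im}\,m\ge\gamma$. These give $|\theta_ka_k|\le2^{1/2}/\gamma$ and ${\rm Re}\,F+{\rm Im}\,F\ge\gamma\sum\theta_k|a_k|^2$, while $|\hat F|\le\hat V$.

*Step 2: integration by parts.* Consider the complex vector field $v$ with components $v_k=n^{-1}\theta_ka_kRz_k$, on the space of $z=(z_k)$. Let $e_i$ be orthonormal eigenvectors of $G$. Let $m_i=\partial m/\partial\hat\theta_i$, counting the dependence of $w$ on $\hat\theta_\ell$. Then $\sum_k(e_i^{\rm T}x_k)^2=\hat\theta_i$ and $\sum|m_i|\le2\gamma$.

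With $w$ held fixed,
$${\rm div}_{z_k}(Rz_k)=(1-x_k^{\rm T}Rx_k)\,{\rm tr}\,R-x_k^{\rm T}R^2x_k.$$
Adding the derivatives of $a_k$ and $w$, we obtain, almost everywhere,

$$\begin{aligned}z\cdot v-{\rm div}\,v=\hat F-F&+\frac1n\sum_k\theta_ka_kx_k^{\rm T}R^2x_k+\frac2n\sum_{k,i}\theta_k^2a_k^2m_i\frac{(e_i^{\rm T}x_k)^2}{\hat\theta_i-w}\\&-\frac{2e^{{\rm i}\eta}}n\sum_k\theta_ka_k\frac{(e_\ell^{\rm T}x_k)^2}{(\hat\theta_\ell-w)^2}.\end{aligned}$$

By (A.2), each of the last three terms has modulus at most $C\hat V/(n\eta^3)$. Let $D=\eta\,v\cdot\nabla$. For bounded Lipschitz functions $g$ that vanish near $\hat\theta_\ell=0$, Gaussian integration by parts gives

$$|E(\Delta g)|\le E|Dg|+C\nu^{-1}E(\hat V|g|).\tag{A.3}$$

Next,
$$|D\hat\theta_i|=\frac{2\eta}{nd_i}\Big|\sum_k\theta_ka_k(e_i^{\rm T}x_k)^2\Big|\le\frac{C\hat\theta_i}{n\gamma d_i}.$$
It follows that $|Dm|$, and $|D\log\hat\theta_i|$ for $\hat\theta_i>0$, are at most $C/(n\eta)$.

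Each summand of $\hat V$ and of $\hat F$ is a function of $\log(\hat\theta_i/\hat\theta_\ell)$. For $\hat V$, its logarithmic derivative is $O(1/\eta)$. For $\hat F$, the moduli of the derivatives sum to at most $\hat V/\eta^2$. Finally, ${\rm d}F/{\rm d}m=\sum\theta_ka_k^2$. The same bounds hold for complex conjugates, so

$$|D\hat V|\le C\hat V/\nu,\qquad|D\Delta|+|D\bar\Delta|\le C(\hat V+|\Delta|)/\nu.\tag{A.4}$$

Put $T=\Delta/S$, which is bounded because there are finitely many $\theta_k$. Apply (A.3) to $g=\bar T|T|^{2p-2}/S$. This is justified by inserting cut-offs in $\log\hat\theta_\ell$ and $\log|z|$ whose slopes tend to zero, since $D\log\hat\theta_\ell$ and $|v|/|z|$ are bounded. Using (A.4), $p\hat V/\nu\le S^2$, $p/\nu\le CS$ and $\hat V/\nu\le S$, we find that
$$E|T|^{2p}\le C\big(E|T|^{2p-1}+E|T|^{2p-2}\big).$$
Hölder's inequality now gives (A.1).

*Step 3: uniformity in $\eta$.* Apply (A.1) and Markov's inequality at each integer $\nu\in[\lfloor u\rfloor,n\pi^2]$, with $p=\lceil u+\log\nu\rceil$. Outside an event of probability $\sum_\nu e^{-2u}\nu^{-2}\le e^{-u}$, we have $|\Delta|\le CS$ at all these points.

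Since $|{\rm d}m/{\rm d}\eta|\le\gamma$, (A.2) gives $|{\rm d}\Delta/{\rm d}\log\eta|\le C(\hat V+|\Delta|)$. Also $|{\rm d}\hat V/{\rm d}\log\eta|\le C\hat V$. The mesh in $\log\eta$ is at most $1/\nu$, so the bound extends between grid points with a larger constant. As $p/\nu\le C\delta_\eta^{2/3}$ and $1/\nu\le C\delta_\eta$, this proves (2.2) for $\mu_0$. The simultaneous statement follows from $\sum_\ell e^{-u_\ell}\le\alpha$. ∎

### A.2. Three deterministic lemmas

*Lemma 1.* Assume (2.3).

(a) For $k\ge j$,
$$c\log(k/j)-C/j\le\log(\theta_j/\theta_k)\le C\log(k/j),\qquad\sum_{i\ge k}\theta_i\le Aj\theta_j(j/k)^{1/A}.$$

(b) For $0<t\le1$, $N(\theta_je^t)\le j-c(1+jt)$ and $N(\theta_je^{-t})\ge j-1+c(1+jt)$.

(c) Let $\vartheta=\arg\zeta$ and fix $c'>0$. If $|\zeta|\ge c'\theta_j$ then $V(\zeta)\le C(1+j\vartheta)$. If $|\zeta|\le\theta_j/c'$ then $V(\zeta)\ge cj\vartheta^2$. These constants may depend on $c'$.

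*Proof.* For (a), sum the first condition in (2.3). The second says that removing $\theta_i$ multiplies $\sum_{k\ge i}\theta_k$ by at most $1-1/(Ai)$. Part (b) follows from (a).

For the first claim in (c), at most $C(1+jt)$ eigenvalues lie within logarithmic distance $t\le1$ of $|\zeta|$. Summing dyadically, their contribution is at most $C(1+j\vartheta)$. The others contribute at most $C\vartheta^2\sum_k\min(1,\theta_k/|\zeta|)\le Cj\vartheta^2$. For the second claim, keep only the terms $k\le j$. ∎

Put $\Lambda_\mu(\zeta)=\int\log(1-t/\zeta)\,{\rm d}\mu(t)$. This is real for negative $\zeta$, and ${\rm d}\Lambda_\mu=-F_\mu\,{\rm d}\log\zeta$. With $\vartheta=\arg\zeta$, define the smoothed count
$$\tilde N_\mu(\zeta)=\pi^{-1}\{{\rm Im}\,\Lambda_\mu(\zeta)+\vartheta\,{\rm Re}\,F_\mu(\zeta)\}.$$
Again we omit the subscript for $\mu_0$.

*Lemma 2.* We have $|\tilde N_\mu(\zeta)-N_\mu(|\zeta|)|\le CV_\mu(\zeta)$. If $1\le B\le1/\vartheta$, then
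$$N_\mu(|\zeta|e^{B\vartheta})-CV_\mu(\zeta)/B\le\tilde N_\mu(\zeta)\le N_\mu(|\zeta|e^{-B\vartheta})+CV_\mu(\zeta)/B.$$

*Proof.* A unit mass at $|\zeta|e^y$ contributes $\chi(y)$ to $\tilde N_\mu$, where $\chi(-\infty)=0$, $\chi(\infty)=1$ and
$$\chi'(y)=\frac{(\sin\vartheta-\vartheta\cos\vartheta)\cosh y+\vartheta-\sin\vartheta\cos\vartheta}{2\pi(\cosh y-\cos\vartheta)^2}\ge0.$$
Hence $|\chi(y)-1_{\{y>0\}}|$ is at most $C\min(1,\vartheta^3/|y|^3)$ for $|y|\le1$, and at most $C\vartheta^3e^{-|y|}$ otherwise. In these two ranges, the same mass contributes at least $c\vartheta^2/(y^2+\vartheta^2)$ and $c\vartheta^2e^{-|y|}$ to $V_\mu$. The ratio is always at most $C$, and it is at most $C/B$ when $|y|\ge B\vartheta$. For $|y|\le B\vartheta$, use $0\le\chi\le1$. ∎

*Lemma 3.* Let $f$ and $g$ be holomorphic maps of the upper half-plane into itself. Suppose that $|g-f|\le\varepsilon\,{\rm Im}\,f$, with $\varepsilon<1$, on a curve from $s_0$ to a point $s_1$ with $|s_1-s_0|/|s_1-\bar s_0|\ge r_0>0$. Put $\omega={\rm Im}\,s\;{\rm Im}\,s_0/|s-\bar s_0|^2$. There is $c=c(r_0)>0$ such that
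$$|g(s)-f(s)|\le16\,\varepsilon^{c\omega}\,{\rm Im}\,f(s)\qquad\text{whenever }\varepsilon^{c\omega}\le\tfrac12.$$

*Proof.* Fix $s$ and put $x={\rm Re}\,f(s)$. The function $H=(g-x)/(f-x)$ omits $(-\infty,0]$. Thus $Q=(H^{1/2}-1)/(H^{1/2}+1)$ is holomorphic, $|Q|<1$, and $|Q|\le|H-1|\le\varepsilon$ on the curve.

We use Milloux's theorem (Nevanlinna, 1970, chapter IV). It states that a holomorphic function bounded by 1 in a disc, and by $\varepsilon$ on a curve from the centre to the boundary, is bounded by $\varepsilon^c$ on the concentric disc of half the radius, with $c>0$ absolute.

Map the half-plane to the unit disc, sending $s_0$ to 0 and $s$ to $\xi$, so that $1-|\xi|^2=4\omega$. Milloux's theorem in the disc of radius $r_0$, followed by Hadamard's three-circles theorem, gives $|Q(s)|\le\varepsilon^{c\omega}$. Finally, $H-1=4Q/(1-Q)^2$ and $|f(s)-x|={\rm Im}\,f(s)$. ∎

### A.3. Proof of theorem 2

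The least singular value of an $n\times\ell$ standard Gaussian matrix exceeds $n^{1/2}-\ell^{1/2}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Projecting away from $z_1,\dots,z_{\lfloor\ell/2\rfloor}$ gives
$$\sum_{i>\ell/2}\hat\theta_i\le n^{-1}\sum_{k>\ell/2}\theta_k|z_k|^2.$$
By Chernoff's bound, the right-hand side exceeds twice its mean with probability at most $e^{-cn}$. Hence, with probability at least $1-e^{-cn}$, for all $\ell\le n/2$ and all $\eta$,

$$\hat\theta_\ell\asymp\theta_\ell,\qquad\hat V(w_\eta)\le C\sum_i\min(1,\hat\theta_i/\hat\theta_\ell)\le C\ell.\tag{A.5}$$

The rest of the argument is deterministic. Assume (A.5) and $\mu_0\in\mathcal M_\ell(u)$. Put
$$\eta_*=\max\{b(u/n)^{1/2},\,\ell/n\},\qquad\delta_*=\delta_{\eta_*}\le b^{-2},\qquad\lambda=\log(1/\delta_*).$$
The constant $b$ is large and is chosen last; until then $c$ and $C$ do not depend on it. For large $n$, $\eta_*\le\frac12$. Write $\zeta_\eta=\zeta(w_\eta)$, $\vartheta_\eta=\arg\zeta_\eta$ and $\zeta_*=\zeta_{\eta_*}$.

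*Step 1: the curve $\zeta_\eta$.* We show that, for $\eta_*\le\eta\le\pi$,

$$|\zeta_\eta|\asymp\theta_\ell,\qquad\eta\le\vartheta_\eta\le C\eta,\qquad\Big|\frac{{\rm d}\log\zeta_\eta}{{\rm d}\eta}\Big|\le C,\qquad\hat V(w_\eta)\le C\min\{V(\zeta_\eta),1+\ell\eta\}.\tag{A.6}$$

First let $\ell<c_0n$, with $c_0$ small. Suppose that $|\hat F(w_y)|\le n/2$ for $\eta\le y\le\pi$; by (A.5) this holds at $\eta=\pi$. Then $|\zeta_y|\asymp\theta_\ell$. For $y\le\pi/2$, separating the eigenvalues greater than $2\hat\theta_\ell$ gives

$$\hat V(w_y)\le C\{y\,{\rm Im}\,\hat F(w_y)+\ell y^2\}.\tag{A.7}$$

By (2.2), $y\,{\rm Im}\,\hat F(w_y)\le yV(\zeta_y)/\vartheta_y+Cb^{-2/3}\hat V(w_y)$. For large $b$, we deduce that
$$\hat V(w_y)\le C\{yV(\zeta_y)/\vartheta_y+\ell y^2\}.$$
Since $\vartheta_y\ge y$, lemma 1(c) gives the last part of (A.6) at $y$. For $y>\pi/2$, that part follows from (A.5) and lemma 1(c). Consequently
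$$|\hat F(w_\eta)|\le C\ell+\int_\eta^\pi\frac{\hat V(w_y)}{y^2}\,{\rm d}y\le C\{\ell\log(2\pi/\eta)+1/\eta\}\le n/4,$$
provided that $c_0$ is small. By continuity, $|\hat F(w_\eta)|\le n/4$ throughout $[\eta_*,\pi]$. The remaining parts follow from
$$\vartheta_\eta-\eta\le C\hat V(w_\eta)/(n\eta),\qquad|{\rm d}\log\zeta_\eta/{\rm d}\eta|\le1+C\hat V(w_\eta)/(n\eta^2).$$

If $\ell\ge c_0n$ then $\eta\ge c_0$. In the notation of Appendix A.1, both $\gamma$ and $|m|$ are then of order 1. So (A.6) follows from (A.5) and lemma 1(c).

In both cases $\sin\vartheta_\eta={\rm Im}\,m/|m|\ge c\sin\eta$. Together with (A.6), this gives $\arg\zeta_*\le\pi-c$. Moreover, integrating (2.2) shows that every $\mu\in\mathcal M_\ell(u)$ satisfies

$$\int_{\eta_*}^\pi|F_\mu(\zeta_\eta)-\hat F(w_\eta)|\,|{\rm d}\log\zeta_\eta|\le C\delta_*^{1/3}(1+\ell\eta_*).\tag{A.8}$$

*Step 2: the end point of the curve.* We show that

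$$\big|\log(|\zeta_*|/\theta_\ell)\big|\le C\eta_*.\tag{A.9}$$

By (A.6), we may assume that $\eta_*$ is less than a small constant, and so that $\ell<c_0n$. The function
$$\Lambda_{\hat\mu}(w)+n[\log\{1-\hat F(w)/n\}+\hat F(w)/n]$$
is real at $w_\pi$ and has differential $-\hat F(w)\,{\rm d}\log\zeta(w)$. Write $1-\hat F(w)/n=\varrho e^{-{\rm i}\varphi}$, so that $\arg\zeta=\arg w+\varphi$. Along any path from $w_\pi$ to $w$ on which $|\hat F|\le n/2$, we obtain

$$\pi\{\tilde N(\zeta)-\tilde N_{\hat\mu}(w)\}=n\varrho(\sin\varphi-\varphi\cos\varphi)+(\arg\zeta)\,{\rm Re}(F-\hat F)+{\rm Im}\int(\hat F-F)\,{\rm d}\log\zeta.\tag{A.10}$$

Here $F$ is evaluated at $\zeta=\zeta(w)$ and $\hat F$ at $w$. The first term on the right-hand side is $O(\varphi^2\,{\rm Im}\,\hat F)$.

Suppose that $\ell\eta_*\ge1$, and take $w=w_{\eta_*}$. By (2.2), (A.6) and (A.8), expression (A.10) is $O(\ell\eta_*)$. Lemma 2 gives $N(|\zeta_*|)=\ell+O(\ell\eta_*)$, and lemma 1(a) gives (A.9).

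Suppose instead that $\ell\eta_*<1$. Then $\eta_*=b(u/n)^{1/2}\to0$. Fix a large $B_1$ and consider the segment
$$w=\hat\theta_\ell e^{x+{\rm i}\eta_*},\qquad|x|\le2B_1\eta_*.$$
In the rest of this step, $o(1)$ denotes a term that can be made small by taking $b$, and then $n$, large.

Comparison with $x=0$ gives $\hat V(w)\le CB_1^2$ on the segment. So $\hat F$ varies there by at most $CB_1^3/\eta_*$, and
$$\log\zeta(w)=\log\zeta_*+x+o(1)\eta_*.$$
By lemma 1(c), $V\{\zeta(w)\}\le C$, with $C$ independent of $B_1$.

On the arc $\eta_*\le\eta\le2\eta_*$, (2.2), (A.7) and $\hat V\ge1$ give $|F\circ\zeta-\hat F|\le Cb^{-2/3}{\rm Im}\,\hat F$. Lemma 3 then gives $|F\circ\zeta-\hat F|\le o(1)\,{\rm Im}\,\hat F$ on the segment. Hence ${\rm Im}\,\hat F\le C/\eta_*$ there and, as in (A.7), $\hat V(w)\le C$. It follows that (A.10) is $o(1)$ on the segment.

Apply lemma 2 to $\mu_0$ and to $\hat\mu$ at $x=\pm2B_1\eta_*$. We find that
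$$N(|\zeta_*|e^{CB_1\eta_*})\le\ell-1+C/B_1+o(1),\qquad N(|\zeta_*|e^{-CB_1\eta_*})\ge\ell-C/B_1-o(1).$$
Since $N$ is integer valued, (A.9) follows once $B_1$ is fixed sufficiently large.

*Step 3: continuation towards the real axis.* Fix $\mu\in\mathcal M_\ell(u)$. Put $f_\mu(s)=sF_\mu(s^2)$ and $f=f_{\mu_0}$. These functions map the upper half-plane into itself, because
$${\rm Im}\,f_\mu(s)={\rm Im}\,s\int\frac{t(t+|s|^2)}{|t-s^2|^2}\,{\rm d}\mu(t).$$
By (2.2) and (A.6), $|f_\mu-f|\le C\delta_*^{1/3}\,{\rm Im}\,f$ on the curve $\zeta_\eta^{1/2}$. This curve joins $s_*=\zeta_*^{1/2}$ to the imaginary axis, and $\arg s_*\le\pi/2-c$, so lemma 3 applies.

Put $\sigma=\theta_j^{1/2}$ and $y_*={\rm Im}\,s_*\asymp\theta_\ell^{1/2}\eta_*$. Then $|{\rm Re}\,s_*-\sigma|\le Cy_*$. This follows from (A.9) if $j=\ell$, and from $\eta_*\asymp1$ if $j>\ell$. Let $B$ be a large constant and put $h=By_*/\lambda$. Lemma 3 gives

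$$|f_\mu(s)-f(s)|\le Ce^{-c\lambda y/y_*}\,{\rm Im}\,f(s)\qquad\text{for }s=x+{\rm i}y,\quad|x-\sigma|\le Cy_*,\quad h\le y\le y_*.\tag{A.11}$$

*Step 4: the case $Bh\le\sigma/100$.* For large $b$, this case includes $j=\ell$, and also $3Bh\le y_*$. Put $t=h/\sigma$ and $s_\pm=\sigma\pm3Bh+{\rm i}h$. Join $s_*$ to $s_\pm$ by a horizontal segment followed by a vertical one. On this path $|s|\ge c\sigma$, so lemma 1(c) gives
$${\rm Im}\,f(s)/|s|^2\le C(1/y+j/\sigma).$$
Also $|{\rm d}(\Lambda_\mu-\Lambda)(s^2)|=2|f_\mu-f|\,|{\rm d}s|/|s|^2$.

Integrate from $\zeta_\pi$, where $\Lambda_\mu-\Lambda$ is real. Use (A.8) for both measures as far as $\zeta_*$, and (A.11) thereafter. Since $\ell\eta_*\le C\lambda jt$, we obtain
$$|\tilde N_\mu(s_\pm^2)-\tilde N(s_\pm^2)|\le C(1+jt)(e^{-cB}+\lambda e^{-c\lambda}).$$
Result (A.11) also gives $V_\mu(s_\pm^2)\le CV(s_\pm^2)\le C(1+jt)$.

Now $\arg s_\pm^2\le2.1t$, and $\pm\log(|s_\pm|^2/\theta_j)$ lies between $5.5Bt$ and $6.5Bt$. By lemma 2,
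$$N_\mu(\theta_je^{9Bt})\le N(\theta_je^t)+\epsilon(1+jt),\qquad N_\mu(\theta_je^{-9Bt})\ge N(\theta_je^{-t})-\epsilon(1+jt),$$
where $\epsilon=C(B^{-1}+\lambda e^{-c\lambda})$. Choose $B$, and then $b$, so that $\epsilon$ is smaller than the constant in lemma 1(b). The first count is then less than $j$, and the second is greater than $j-1$, for every $\mu\in\mathcal M_\ell(u)$. Therefore
$$U_j-L_j\le C\theta_jt\le C(\theta_j\theta_\ell)^{1/2}\eta_*/\lambda\le C\rho_j(u).$$
For $j>\ell$, the last inequality uses $\eta_*\asymp1$, $\lambda\asymp\log n$ and $h^2\asymp\theta_J$, which restricts the present case to $j\le CJ$.

*Step 5: the case $Bh>\sigma/100$.* Here $j\ge cJ$. Taking $s={\rm i}h$ in (A.11) and using lemma 1(c), we have, for every $x>0$,
$$N_\mu(x)\frac x{x+h^2}\le F_\mu(-h^2)\le CF(-h^2)\le C'J.$$
If $j\ge4C'J$, this gives $U_j\le3C'Jh^2/j\le C\rho_j(u)$.

Otherwise $j\asymp J$. Let $j_0$ be the last index covered by step 4. Then $j_0>n/2$ and $\theta_{j_0}\asymp\theta_J$, so $U_j\le U_{j_0}\le C\theta_J\le C\rho_j(u)$. ∎

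### A.4. Proof of theorem 4

Let $Z$ have columns $z_k$, and put $\Theta={\rm diag}(\theta_k)$. If the rows of $Z$ are given covariance $I+T$, the distribution of $Z\Theta Z^{\rm T}$ depends only on the eigenvalues of $\Theta^{1/2}(I+T)\Theta^{1/2}$.

Fix $S$ with $|S|=p$, and a cycle through its elements. For $p=1$ this is a loop, and for $p=2$ it is a double edge. Put $T=\sum_et_e(E_{kl}+E_{lk})$, where the sum is over the $p$ edges $e=(k,l)$ and the $E_{kl}$ are matrix units. The characteristic polynomial of the block of $\Theta^{1/2}(I+T)\Theta^{1/2}$ indexed by $S$ is
$$\prod_{k\in S}(x-\theta_k)-2\prod_et_e\prod_{k\in S}\theta_k+\text{terms divisible by some }t_e^2.$$
Its roots are smooth functions of its coefficients. Subtracting a small constant $\epsilon$ from $\prod(x-\theta_k)$ moves the root $\theta_k$ by $\epsilon/\prod_{l\ne k}(\theta_k-\theta_l)+O(\epsilon^2)$. The mixed derivative of $E(h)$ in all the $t_e$, at $T=0$, therefore equals $2\phi[S]\prod_S\theta_k$.

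Differentiating the Gaussian density in $t_e$ is the same as applying $\nabla_{z_k}\cdot\nabla_{z_l}$. Hence

$$E(hW)=2\phi[S]\prod_{k\in S}\theta_k,\tag{A.12}$$

where $W$ is the Wick product, or multivariate Hermite polynomial, with leading term $\prod_ez_k^{\rm T}z_l$. It lies in the second Hermite space of $z_k$ for each $k\in S$, and involves no other variables. Such polynomials have mean zero and are orthogonal for different sets $S$.

Give each element of $S$ two half-edges. Let $\mathcal C$ be the set of perfect matchings of the $2p$ half-edges that produce a single cycle. It has $2^{p-1}(p-1)!$ members, and it is invariant under the $2^p$ permutations $g$ that exchange half-edges within elements. For $\tau,\tau'\in\mathcal C$, Wick's formula gives
$$E(W_\tau W_{\tau'})=\sum_gn^{{\rm loops}(\tau\cup g\tau')}.$$
For fixed $\tau$, the sum of $n^{{\rm loops}(\tau\cup\tau')}$ over all perfect matchings $\tau'$ is $E\{(\chi_n^2)^p\}=n(n+2)\cdots(n+2p-2)$. Thus $W_S=|\mathcal C|^{-1}\sum_{\tau\in\mathcal C}W_\tau$ satisfies (A.12), and
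$$E(W_S^2)\le2n(n+2)\cdots(n+2p-2)/(p-1)!.$$
Bessel's inequality for the orthogonal family $(W_S)$ gives (3.1). ∎

### A.5. Proof of theorem 3

We need two bounds on total variation. In them, sequences need not be ordered. Adding the same independent terms to two versions of $G$ cannot increase their distance.

*Lemma 4.* Let $(\theta_k)_{k\in\mathcal B}$ be a finite block of positive eigenvalues, taking at least $d$ distinct values and lying in an interval of length $H$. Suppose that

$$4(n+2d)H^2\le\sum_{\mathcal B}\theta_k^2-d\max_{\mathcal B}\theta_k^2.\tag{A.13}$$

Let $v$ be supported on $\mathcal B$, with $\sum v_kP(\theta_k)=0$ for all polynomials $P$ of degree less than $d$. Then, as $s\downarrow0$,
$${\rm TV}(\theta,\theta+sv)\le s\,2^{-d}\Big\{n(d+1)\sum v_k^2/\theta_k^2\Big\}^{1/2}+O(s^2).$$

*Proof.* Discard the terms outside $\mathcal B$. Uniformly in statistics $0\le h\le1$, the change in $E(h)$ is $s\sum v_k\phi_k+O(s^2)$.

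Assume first that the $\theta_k$ are distinct. Average over the sets $T\subset\mathcal B$ of size $d$, with weights proportional to $\prod_T\theta_k^2$. The sum of these products is at least $(\sum\theta_k^2-d\max\theta_k^2)^d/d!$. The term $p=d+1$ of (3.1), with (A.13), shows that some $T$ satisfies
$$\sum_{k\notin T}\theta_k^2\,\phi[T\cup\{k\}]^2\le n(d+1)(2H)^{-2d}.$$
Let $P$ be the polynomial of degree less than $d$ that interpolates $\phi$ on $T$. Newton's formula gives
$$\phi_k-P(\theta_k)=\phi[T\cup\{k\}]\prod_{l\in T}(\theta_k-\theta_l).$$
Hence $\min_P\sum\theta_k^2\{\phi_k-P(\theta_k)\}^2\le n(d+1)4^{-d}$. This minimum is continuous wherever there are at least $d$ distinct values, so the bound also holds with ties. The Cauchy–Schwarz inequality completes the proof. ∎

*Lemma 5.* Let $G_0=\sum_{k\le2n}\theta_kz_kz_k^{\rm T}$, with $\theta_1\ge\dots\ge\theta_{2n}>0$. Let $(Y,Y')$ be a pair of random symmetric matrices independent of $G_0$. The total variation distance between $G_0+Y$ and $G_0+Y'$ is at most $nE\|Y-Y'\|/\theta_{2n}$, where $\|\cdot\|$ is the operator norm.

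*Proof.* Write the $n\times2n$ matrix $Z$ as $W^{1/2}O$, where $W$ is standard Wishart and $O$ is an independent uniform frame. Put $\Gamma=O\Theta O^{\rm T}\ge\theta_{2n}I$. The matrices $G_0=W^{1/2}\Gamma W^{1/2}$ and $\Gamma^{1/2}W\Gamma^{1/2}$ have the same eigenvalues and orthogonally invariant distributions. They therefore have the same distribution.

The density of $W$ vanishes on the boundary of its support. Its logarithmic derivative in a direction $Q$ is $\frac12{\rm tr}[Q\{(n-1)W^{-1}-I\}]$. Since $E(W^{-1})=I/(n-1)$, the mean modulus of this derivative is at most $n\|Q\|$. Condition on $\Gamma$, $Y$ and $Y'$, and integrate along $Q=\Gamma^{-1/2}(Y-Y')\Gamma^{-1/2}$. ∎

*Step 1: deformations.* Parameterize an interval $[x_0,x_1]$ by
$$x(t)=x_0+(x_1-x_0)\sin^2(t/2),\qquad0\le t\le\pi,$$
and write the eigenvalues in it as $x(t_k)$. Let $R$ be a sufficiently large integer, depending only on $A$ and $r$. Given $d$, let $q$ be the least odd integer exceeding $6\pi(R+1)d$. Divide $[0,\pi]$ into equal cells $I_1,\dots,I_q$.

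For $2\le i\le q-1$, let $b_i(t)$ be the distance from $t$ to the complement of $I_i$, and put $m_i=\sum_kb_i(t_k)$. Coefficients $|g_i|\le\frac12$ define the deformation
$$t\mapsto t^g=t+\sum_ig_ib_i(t).$$
This preserves order and maps each cell onto itself. The induced map $x(t)\mapsto x(t^g)$, extended by the identity, has derivative $1+O(\max|g_i|)$. The deformed sequence therefore lies in $\mathcal N_\kappa(\theta)$ when $\max|g_i|$ is small.

For a real polynomial $P$ of degree less than $d$, put $\psi(t)=P\{x(t)\}x'(t)$. This is an odd trigonometric polynomial of degree at most $d$. If the coefficients change at rates $\dot g_i$, the velocities $v_k$ of the eigenvalues satisfy $\sum_kv_kP\{x(t_k^g)\}=\sum_i\dot g_i\mathcal L_i(P)$, where
$$\mathcal L_i(P)=\sum_kb_i(t_k)\psi(t_k^g)=m_i\psi(\xi_i).$$
The point $\xi_i\in I_i$ exists by the intermediate value theorem.

Single out a cell $I_{i_0}$. From now on $i$ ranges over $\{2,\dots,q-1\}\setminus\{i_0\}$. Suppose that, for some $m>0$,

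$$m_i\ge cm(1+|i-i_0|)^{-R}.\tag{A.14}$$

For $t\in I_{i_0}$, define
$$\Psi(y)=\psi(y)\left[\frac{\sin\{d(y-t)/2\}}{d\sin\{(y-t)/2\}}\right]^{2R}.$$
This has degree at most $(R+1)d$, and every point of the circle is within $3\pi/q$ of some $\pm\xi_i$. Bernstein's inequality $\|\Psi'\|_\infty\le(R+1)d\|\Psi\|_\infty$ therefore gives $\|\Psi\|_\infty\le2\max_i|\Psi(\pm\xi_i)|$. By (A.14),

$$|\psi(t)|\le\|\Psi\|_\infty\le Cm^{-1}\max_i|\mathcal L_i(P)|.\tag{A.15}$$

If $i_0=1$, we can also use $\Psi(0)=0$ and Bernstein's inequality again, to obtain

$$|P\{x(t)\}|\le\frac{Cd}{m(x_1-x_0)}\max_i|\mathcal L_i(P)|.\tag{A.16}$$

*Step 2: moving one cell.* Suppose that $t_j$ is the midpoint of $I_{i_0}$, where $1<i_0<q$, and that (A.14) holds with $m=m_{i_0}$. By (A.15), $|\mathcal L_{i_0}(P)|\le C_3\max_i|\mathcal L_i(P)|$ for all $P$, with a constant $C_3\ge1$. The Hahn–Banach theorem provides rates with
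$$\sum_i|\dot g_i|\le C_3,\qquad\mathcal L_{i_0}+\sum_i\dot g_i\mathcal L_i=0.$$
Taking $\dot g_{i_0}=1$ gives a velocity that annihilates all $P$ of degree less than $d$. This can be done at every admissible $g$.

Let $\mathcal B$ consist of the eigenvalues in cells $2,\dots,q$. We check below that (A.13) holds, and that the coefficient of $s$ in lemma 4 is less than $\kappa$, uniformly in $g$.

Fix a small constant $\tau_0\le1/(4C_3)$. Consider the set of $\tau\in[0,\tau_0]$ for which some deformation has $g_{i_0}=\tau$, $\max|g_i|\le C_3\tau$ and total variation distance at most $\kappa\tau$ from $\theta$. This set contains 0 and is closed, by compactness. By lemma 4, any member less than $\tau_0$ can be increased. So $\tau_0$ belongs to the set, and we obtain $\theta'\in\mathcal N_\kappa(\theta)$ with

$${\rm TV}(\theta,\theta')\le\kappa,\qquad\theta_j'-\theta_j\ge c(x_1-x_0)\sin(t_j)/d.\tag{A.17}$$

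*Step 3: proof of part (a).* Put $M=j^2/n$. We choose large integer constants $C_1$, $C_2$ and $M_0$, in that order, and distinguish four cases.

(i) *$M\le M_0$.* Apply to the eigenvalues the map
$$x\mapsto x+cjn^{-1/2}\{\theta_j/(2j)-|x-\theta_j|\}_+.$$
It moves a bounded number of them, each by a relative amount at most $cn^{-1/2}$, and it moves $\theta_j$ by $\frac12c\theta_jn^{-1/2}$. For small $c$, the new sequence lies in $\mathcal N_\kappa(\theta)$. The Kullback–Leibler divergence between the distributions of the principal component scores is $O(c^2)$, and Pinsker's inequality gives the result.

(ii) *$M>M_0$ and $j\le C_2n$.* Use the interval with end points $\theta_j(1\pm\eta)$, where $\eta=c_1j/n$ and $c_1$ is small. Take $d=\lceil3\log M\rceil$. Then $t_j=\pi/2$ is a midpoint, because $q$ is odd.

By (2.3), $|\mathcal B|\asymp j\eta=c_1M$, whereas $n\eta^2=c_1^2M$. So (A.13) holds for small $c_1$ and large $M_0$. Every cell contains many eigenvalues, and $m_i\asymp j\eta q^{-2}\sin(i\pi/q)$, which gives (A.14). Since $|v_k|/\theta_k\le C\eta$, the coefficient in lemma 4 is at most $Cd^{1/2}M2^{-d}$. This is less than $\kappa$ for large $M_0$. Now (A.17) gives
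$$\theta'_j-\theta_j\ge c\theta_jj/(n\log M)\ge c\rho_j.$$

(iii) *$C_2n<j\le J$.* Take $x_0=0$, $x_1\in[\frac12\theta_{C_1n},\theta_{C_1n}]$ and $d=\lceil C_4\log n\rceil$. For large $C_2$ and $C_4$, we have $10\pi/q\le t_j\le\pi/4$. We can therefore adjust $x_1$ within its range to make $t_j$ a midpoint. For every deformation, $\sum_{\mathcal B}\theta_k^2\ge cC_1nx_1^2$, so (A.13) holds for large $C_1$.

The eigenvalues in cell $i$ are of order $x_1(i/q)^2$. Their indices are of a common order $N_i\ge n$, and lemma 1(a) gives $N_i\ge cN_{i_0}\min(1,i_0/i)^C$. The logarithmic length of $x(I_i)$ is of order $(q-i)/(iq)$. Thus

$$m_i\asymp N_i(q-i)/(iq^2).\tag{A.18}$$

This gives (A.14) for a sufficiently large $R$. Also $|\mathcal B|\le n^2$ and $|v_k|/\theta_k\le C$, so the coefficient in lemma 4 tends to zero when $C_4$ is large. Now (A.17) gives $\theta'_j-\theta_j\ge c(\theta_j\theta_n)^{1/2}/\log n$.

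(iv) *$j>J$.* Let $n'$ be the least integer greater than $n$ with $J_{n'}\ge j$. Then $\theta_j\le C\theta_{n'}/(\log n')^2$. Case (iii), at sample size $n'$, gives $\theta_j'-\theta_j\ge c\theta_j$. The matrix $G$ for size $n$ is a submatrix of that for size $n'$, so the bound on total variation is retained.

*Step 4: proof of parts (b) and (c).* Put $D=\lceil3A\rceil+7$. Take $x_0=0$, $x_1=\theta_{C_1n}$, $i_0=1$ and $d=\lceil C_4\log n\rceil$, with $C_4$ large in terms of $D$. The first cell corresponds to an interval $[0,x(\pi/q)]$ with $x(\pi/q)\asymp\theta_J$. By (A.18), condition (A.14) holds with $m=J/d$.

Let $(\beta_k)$ be at most $n^D$ positive numbers in that interval, with $\sum\beta_k\le c_2J\theta_J$. Include eigenvalues $\tau\beta_k$ in the block, and let $\tau$ run between $n^{-D}$ and 1, in either direction. By (A.16), and because $\theta_Jd^2\asymp x_1$,
$$\Big|\sum_k\beta_kP(\tau\beta_k)\Big|\le Cc_2\max_i|\mathcal L_i(P)|.$$
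For small $c_2$, the argument of step 2 compensates for the whole motion while keeping $|g_i|\le\frac14$. The coefficient in lemma 4 is at most $n^{2D}2^{-d}$, so the total variation distance incurred tends to zero. The largest $2n$ eigenvalues are never moved.

By lemma 5, inserting or deleting eigenvalues of total mass $\epsilon$ changes the distribution of $G$ by at most $Cn^2\epsilon/\theta_n$. Since $J\theta_J\le Cn\theta_n$, this tends to zero for the eigenvalues $n^{-D}\beta_k$. By lemma 1(a), it also tends to zero for the tail $(\theta_k)_{k>n^D}$.

For part (c), take $(\beta_k)=(\theta_k)_{CJ<k\le n^D}$. By lemma 1(a), this list is admissible when $C$ is large. Decrease $\tau$ from 1 to $n^{-D}$, and then delete these eigenvalues and the tail. At most $CJ$ eigenvalues remain.

For part (b), put $j'=\min(j,n^D)$ and take $j'$ new values $\beta_k=c_2J\theta_J/j'$. Insert them at $\tau=n^{-D}$ and increase $\tau$ to 1. If $j>j'$, replace them by $j$ values equal to $c_2J\theta_J/j$. The two contributions to $G$ have the same mean, and each has expected distance at most $2nJ\theta_J/(j')^{1/2}$ from that mean. By lemma 5, the replacement costs $O(n^{3-D/2})$, which tends to zero. The resulting sequence has at least $j$ terms of size $c_2\rho_j$ or more. ∎

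### A.6. Proofs of the corollaries

Apply theorem 3 with $n+1$ in place of $n$, to processes with zero mean. This does not change the orders of $J$ and $\rho_j$. In parts (a) and (b), the two sequences agree outside a finite collection of terms. The proof bounds the total variation distance for the finite sum (2.1) formed from that collection, enlarged in part (b) to include the leading terms used in lemma 5.

Place that collection, padded with zeros if necessary, in a fixed finite dimensional subspace. Rotate its eigenfunctions by a uniformly distributed orthogonal matrix, and keep the other eigenfunctions fixed in the orthogonal complement. Given their matrix of inner products, the projections of the curves on the subspace have the same conditional distribution under both sequences. The two resulting mixtures for the complete data are therefore within $\kappa$ in total variation.

Under the first mixture, a valid interval contains both $\theta_j$ and $\theta'_j$ with probability at least $1-2\alpha-\kappa$. The same is then true for some fixed rotation. For $j\le J$ we have $\rho_j\le C\theta_j$, and we use part (a). For $j>J$ we use part (b) if $c\rho_j\ge2\theta_j$, and part (a) otherwise. This proves corollary 1.

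For corollary 2(a), the sequences in $\mathcal N_\kappa(\theta)$ satisfy (2.3) with common constants, and their values of $J$ are comparable. If $j/J\to0$ then $\rho_j(\log n)/\theta_j\to0$. By theorems 1 and 2, $U_j$ with $u=\log n$ is then uniformly consistent. If $j\ge cJ$ along a subsequence, theorem 3(a) and the mixtures above rule out uniform consistency.

For corollary 2(b), take $j=\lfloor cJ\rfloor$ and $u=\log n$, and reject when $L_j>0$. By theorem 1 the level is at most $1/n$. By theorem 2 the power tends to 1 when $c$ is small. The converse is theorem 3(c). ∎
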